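\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\ev}{\epsilon_v}
\newcommand{\mlo}{\mu_{\mathrm{lo}}}
\newcommand{\mhi}{\mu_{\mathrm{hi}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Covariance Adaptation Pays in MPPI:\\
A Horizon-Free Payoff Theorem and a Gaussian Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Model Predictive Path Integral (MPPI) control when the disturbance
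covariance is unknown, Lipschitz in space, and drifting in time. The payoff
theorem of Yoon and Kim shows, on a finite horizon, that estimating the
covariance gives a smaller stability penalty than any sufficiently mismatched
fixed covariance. Under their geometric ergodicity and moment conditions, we
prove such a theorem with no horizon and no smoothing bias. It uses a new
shrinkage estimator, tuned from the visitation law and the constants in the
assumptions. Let $\Delta$ be the mismatch, $\ev$ the drift per step, $N$ the
number of spatial regions at resolution $\Delta$, and $\nu$ the number of
samples needed to resolve one region. If $\ev\lesssim\Delta/(\nu N^{3/5})$,
adaptation pays at all times after a crossover of order
$\nu\sqrt N+\nu N(\nu\ev/\Delta)^{2/3}$. The usual optimal estimation rate
would instead require $\ev\lesssim\Delta/(\nu N)$ and time $\nu N$. These bounds
follow from one criterion that applies to every visitation law and cell
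geometry. We show that the criterion is necessary up to a constant factor, for
every estimator, when the state dimension is at least two, the noise is
Gaussian, the mismatch is small, and the one-step cell probabilities are
dominated by the visitation law. If visitation is also balanced, the drift
tolerance and crossover time above are optimal in order.
\end{abstract}

\section{Introduction}

MPPI~\cite{williams} computes a control by averaging randomly perturbed
rollouts, with weights determined by their costs. Its derivation ties the
sampling covariance to the disturbance covariance, which is seldom known.
Yoon and Kim~\cite{yk} estimate that covariance online and account for the
error by a penalty $\psi^{(k)}$ in a closed-loop stability certificate. A
controller that keeps a fixed covariance has a corresponding penalty
$\bar\psi^{(k)}$.

Their main result, the payoff theorem~\cite[Theorem~2]{yk}, compares the two.
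Fix a horizon $T$ and suppose that the fixed covariance has mismatch at least
$\Delta$ throughout $[0,T]$. If $B_{\mathrm{sm}}+C_v\ev T<\Delta$, then
\begin{equation}\label{eq:old}
\psi^{(k)}<\bar\psi^{(k)}\qquad\text{for}\qquad
\frac{C_{1,T}^2}{(\Delta-B_{\mathrm{sm}}-C_v\ev T)^2}\le k\le T .
\end{equation}
Here $B_{\mathrm{sm}}$ is a smoothing bias, and $C_{1,T}$ and $C_v$ deteriorate
with the smallest visitation probability. Any positive drift makes the
statement empty for large $T$.

The horizon can be removed by known methods. Averaging over a moving window in
each of $N$ regions gives an error of order
$\sigma\sqrt{N/k}+(\sigma^2N\ev)^{1/3}$ at noise level $\sigma$, which is the
familiar optimal rate under drift~\cite{barve,mazzetto}. With
$\nu\approx\sigma^2/\Delta^2$, this rate falls below $\Delta$ when
$k\gtrsim\nu N$ and $\ev\lesssim\Delta/(\nu N)$.

We show that payoff needs much less. An estimator can start from the spatial
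average of the field and move slightly toward the local data. It then pays for
estimating one matrix and gains a little in every region. The balance between
this cost and this gain decides when adaptation pays. The paper contains four
results.

\begin{enumerate}
\item \textbf{Horizon-free penalty bound (Proposition~\ref{prop:plugin}).}
Under Assumptions~\ref{a:drift}--\ref{a:bounded}, our estimator attains the
moving-window rate at every time, up to a mixing factor. Early payoff is
therefore compatible with the usual long-run accuracy.

\item \textbf{Payoff theorem (Theorem~\ref{thm:payoff}).}
Under the same assumptions, the same estimator beats every fixed covariance
whose current mismatch $\Delta$ satisfies $\I_k(\Delta)\ge C_*$. The index
$\I_k$ is explicit, and $C_*$ depends only on the spatial dimension.

\item \textbf{Converse (Theorem~\ref{thm:converse}).}
No estimator has this guarantee when $\I_k(\Delta)\le c_*$. This is proved for
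Gaussian noise in state dimension at least two, small $\Delta$, and closed loops
whose one-step cell probabilities are dominated by the visitation law.

\item \textbf{Crossover time (Corollary~\ref{cor:cross}).}
The criterion yields the last row of Table~\ref{tab}. That row is optimal in
order when the converse applies and visitation is balanced.
\end{enumerate}

\begin{table}[h]
\centering
\caption{Sufficient conditions for payoff against mismatch $\Delta$.}
\label{tab}
\begin{tabular}{llll}
\toprule
Method & Drift allowed & Crossover time & Valid until\\
\midrule
Yoon and Kim~\cite{yk} & $\ev<(\Delta-B_{\mathrm{sm}})/(C_vT)$
 & see \eqref{eq:old} & $T$\\
Moving-window rate & $\ev\lesssim\Delta/(\nu N)$ & $\nu N$ & $\infty$\\
This paper & $\ev\lesssim\Delta/(\nu N^{3/5})$
 & $\nu\sqrt N+\nu N(\nu\ev/\Delta)^{2/3}$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

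\textbf{Closed-loop stability of MPPI.}
The certificate used in~\cite{yk} comes from~\cite{ykl,ykn}. Later work studies
finite-sample closed-loop guarantees~\cite{lei} and the effect of the
exploration covariance on stability~\cite{ito}. We take the model and the two
penalties from~\cite{yk}, which is the closest work. We know of no earlier
converse to its payoff theorem.

\textbf{Estimation under drift.}
Cube-root rates under bounded drift appear in Barve and Long~\cite{barve} for
classification, and Mazzetto and Upfal~\cite{mazzetto} prove matching bounds for
density estimation. Vogt~\cite{vogt} smooths jointly in space and time with
dependent data. Khodadadian~\cite{khod} gives upper and lower bounds for
stochastic approximation with a moving target. These papers concern the size of
the error, and we do not regard the rate in Proposition~\ref{prop:plugin} as new.

\textbf{Shrinkage and weak learning.}
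Shrinking local estimates toward a common mean goes back to James and
Stein~\cite{james} and its empirical Bayes development~\cite{efron}.
Square-root sample sizes occur in weak learning~\cite{goldman}, signal
detection~\cite{ingster}, and the estimation of explained variance~\cite{kong}.
Shen and Xiu~\cite{shen} ask when regression methods beat the zero predictor.
Our $\sqrt N$ term is of this kind. In our problem the baseline is unknown to the
estimator and the field moves. The common mean and the local deviations then need
different windows, which produces the exponent $3/5$ and the second term of the
crossover time.

\textbf{Aggregation and lower bounds.}
The last step of our estimator is linear aggregation by projection, as
in~\cite{nemirovski,tsybakov}. The converse applies Le Cam's two-point argument
and Pinsker's inequality~\cite{tsybook} to fields whose values lie on a circle
with an unknown center.

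\subsection*{Paper Organization}
Section~\ref{sec:setup} states the model. Section~\ref{sec:main} constructs the
estimator, bounds its error, and proves the payoff theorem and its converse.
Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:disc}
discusses the scope of the results.

\section{Problem Setup and Notation}\label{sec:setup}

The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=f(x_k,u_k)+w_k,\qquad x_k\in\R^n .
\end{equation}
The map $f$ is known and the state is observed, so $Y_k:=w_kw_k^\top$ is
available at time $k+1$. Let $\F_k$ be generated by everything that precedes
the draw of $w_k$, including $x_k$, $u_k$, and the controller's random numbers.

\subsection{State Space Discretization}

The state space is divided into cells $s=1,\dots,S$, and $s_k$ is the cell of
$x_k$. Cell $s$ has a representative $\bar x_s\in\R^d$. In~\cite{yk} one may take
the centroid, but we allow any points. The unknown covariance field
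$\Sigma_w^{(k)}(s)$ is deterministic.

For $h>0$, tile $\R^d$ by a grid of half-open cubes of diameter $h$. Cells whose
representatives lie in the same cube form a \emph{group}. Let $\Q(h)$ be the set
of nonempty groups and $N(h)=|\Q(h)|\le S$. We use the same letter for a cube
and its group.

\subsection{MPPI Control Law and Penalties}

Adaptive MPPI uses an estimate $\hat\Sigma^{(k)}(s_k)$ as its sampling covariance
and adjusts the control weight to match it. Non-adaptive MPPI uses a fixed
symmetric matrix $\bar\Sigma_w$. The penalties defined in~\cite{yk} are
\begin{equation}\label{eq:pen}
\psi^{(k)}=\Psi\,\E\norm{\hat\Sigma^{(k)}(s_k)-\Sigma_w^{(k)}(s_k)},\qquad
\bar\psi^{(k)}=\Psi v_k,\qquad
v_k:=\max_s\norm{\bar\Sigma_w-\Sigma_w^{(k)}(s)},
\end{equation}
with a common constant $\Psi>0$. As in~\cite{yk}, the estimator is not told
$\bar\Sigma_w$, so it must beat all sufficiently mismatched choices at once.

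\subsection{Notation}

Norms and inner products are Euclidean for vectors and Frobenius for matrices.
With $p$ the visitation law below, put
$\ip{X}{X'}_p=\sum_sp_s\ip{X(s)}{X'(s)}$ and $\norm X_p^2=\ip XX_p$. We write
$p_Q=\sum_{s\in Q}p_s$, and $p(s,h)$ is the total mass of the cells $s'$ with
$\norm{\bar x_{s'}-\bar x_s}\le h$. Unless stated otherwise, $c$ and $C$ are
positive constants that depend only on $d$. Division by $\ev=0$ gives $+\infty$.

\subsection{Assumptions}

\begin{assumption}[Slow Time Variation]\label{a:drift}
$\norm{\Sigma_w^{(k+1)}(s)-\Sigma_w^{(k)}(s)}\le\ev$ for all $k$ and $s$.
\end{assumption}

\begin{assumption}[Spatial Smoothness]\label{a:lip}
For some $L_\sigma>0$,
$\norm{\Sigma_w^{(k)}(s)-\Sigma_w^{(k)}(s')}\le L_\sigma\norm{\bar x_s-\bar x_{s'}}$
for all $k,s,s'$.
\end{assumption}

\begin{assumption}[Geometric Ergodicity]\label{a:erg}
There are a probability vector $p$ with $p_{\min}=\min_sp_s>0$ and constants
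$C_{\mathrm{erg}}<\infty$, $\rho\in(0,1)$ such that, in the adaptive closed loop,
\[
\bigl|\Pr[s_{j+\ell}=s\mid\F_j]-p_s\bigr|\le C_{\mathrm{erg}}\rho^\ell
\qquad\text{for all } s,\ j\ge0,\ \ell\ge1 .
\]
\end{assumption}

\begin{assumption}[Residual Moments]\label{a:noise}
For some $\sigma>0$, the matrices $\xi_k=Y_k-\Sigma_w^{(k)}(s_k)$ satisfy
$\E[\xi_k\mid\F_k]=0$ and $\E[\norm{\xi_k}^2\mid\F_k]\le\sigma^2$.
\end{assumption}

\begin{assumption}[Bounded Covariance]\label{a:bounded}
The field takes values in
$\Theta=\{\Sigma:\mlo I\preceq\Sigma\preceq\mhi I\}$, where $0<\mlo<\mhi$. We
write $D=\sqrt n(\mhi-\mlo)$ for the diameter of $\Theta$ and $\Pi_\Theta$ for
the projection onto it.
\end{assumption}

\begin{remark}[Form of the Assumptions]
These are Assumptions 1--5 of~\cite{yk}. We have written the third and fourth
conditionally on the past, which is how the proofs of Lemma~3 and Theorem~1 of
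that paper use them. The cell process may depend on earlier disturbances and
need not be Markov.
\end{remark}

Put $\chi_\ell=C_{\mathrm{erg}}\rho^\ell/p_{\min}$, and let the \emph{mixing lag}
$\tau$ be the least positive integer with
\begin{equation}\label{eq:tau}
\chi:=\sum_{\ell\ge\tau}\chi_\ell\le p_{\min}/1024 .
\end{equation}
Thus $\tau$ is logarithmic in $1/p_{\min}$, and
\begin{equation}\label{eq:mix}
(1-\chi_\ell)p_s\le\Pr[s_{j+\ell}=s\mid\F_j]\le(1+\chi_\ell)p_s .
\end{equation}
For $\ell\ge\tau$ these probabilities lie between $p_s/2$ and $3p_s/2$.

\subsection{The Payoff Index}

Define the occupation functional
\[
G(h,a)=\sum_sp_s\min\{1,\,a\,p(s,h)\}.
\]
For a time $k\ge1$ and a level $\Delta>0$, set
\begin{equation}\label{eq:nu}
\nu=\frac{\sigma^2}{\Delta^2}+\tau,\qquad a_1=\frac k\nu,\qquad
a_2=\frac{\Delta}{\nu\ev},\qquad a=\min\{a_1,a_2\},
\end{equation}
and
\begin{equation}\label{eq:index}
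\boxed{\;\Gamma=G(\Delta/L_\sigma,\,a),\qquad
\Lambda=a_1^{-1}+a_2^{-2/3},\qquad \I_k(\Delta)=\Gamma/\Lambda.\;}
\end{equation}
At accuracy $\Delta$, one matrix takes about $\nu$ samples to estimate, and about
$a\nu$ samples are recent enough to use. The proofs show that $\Gamma$ is the
relative gain available from local data and $\Lambda$ is the relative cost of
tracking the spatial mean.

The index is nondecreasing in $k$ and in $\Delta$. It is right-continuous in
$\Delta$, and it tends to zero with $\Delta$ because
$\I_k(\Delta)\le a_1\le k\Delta^2/\sigma^2$.

\section{Main Results}\label{sec:main}

Assumptions~\ref{a:drift}--\ref{a:bounded} are in force in
Sections~\ref{sec:est}--\ref{sec:payoff}.

\subsection{Online Noise Covariance Estimator}\label{sec:est}

\subsubsection{Estimator Construction}

Let $C_*\ge10^5$ be a constant depending only on $d$, chosen in the proof of
Theorem~\ref{thm:conv}. At time $k$ the estimator works at the level
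\[
\Delta_k=\min\{\Delta>0:\I_k(\Delta)\ge C_*\}.
\]
If $k=0$ or no such level exists, we put $\Delta_k=\infty$ and output $\mlo I$.
Otherwise evaluate \eqref{eq:nu}--\eqref{eq:index} at $\Delta=\Delta_k$ and set
\[
W_0=\Bigl\lceil\frac{\nu}{16\Lambda}\Bigr\rceil,\qquad
W_1=\Bigl\lceil\frac{a\nu}{160}\Bigr\rceil,\qquad
h_1=\frac{\Delta}{80L_\sigma},\qquad N_0=\lceil400\nu\rceil .
\]
For every $k\ge1$, define the moving-window rate
\begin{equation}\label{eq:rate}
r_k=\inf_{h>0}r_k(h),\qquad
r_k(h)=L_\sigma h+\sigma\sqrt{N(h)/k}+\bigl(\sigma^2N(h)\ev\bigr)^{1/3}.
\end{equation}
Choose $h_2$ with $r_k(h_2)\le2r_k$, and let
$W_2=\lceil\min\{k/4,(\sigma^2N(h_2)/\ev^2)^{1/3}\}\rceil$.

With $k'=k-W_0-2\tau$, the data windows are
\[
I_i=\{k'-W_i,\dots,k'-1\}\quad(i=0,1,2),\qquad
I_{\mathrm v}=\{k'+\tau,\dots,k-\tau-1\}.
\]
The estimate is formed in four steps.

\begin{enumerate}
\item \emph{Pooled mean.} Let $\hat P=W_0^{-1}\sum_{j\in I_0}Y_j$.

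\item \emph{Shrinkage.} For $Q\in\Q(h_1)$, let $I_Q$ consist of the first $N_0$
times $j\in I_1$ with $s_j\in Q$, or all such times if there are fewer. Put
\[
A(s)=\hat P+\frac1{N_0}\sum_{j\in I_Q}(Y_j-\hat P),\qquad s\in Q .
\]

\item \emph{Local average.} For $s\in Q\in\Q(h_2)$, let $B(s)$ be the projection
onto $\Theta$ of the average of the $Y_j$ with $j\in I_2$ and $s_j\in Q$. If there
are no such times, let $B(s)=\mlo I$.

\item \emph{Aggregation.} Let $e=(B-A)/\norm{B-A}_p$, with $e=0$ if $A=B$. Output
\begin{equation}\label{eq:est}
\boxed{\;\hat\Sigma^{(k)}(s)=\Pi_\Theta\bigl(A(s)+\hat\theta\,e(s)\bigr),\qquad
\hat\theta=\ip{\hat P-A}{e}_p+\frac1{W_0}\sum_{j\in I_{\mathrm v}}
\ip{Y_j-\hat P}{e(s_j)}.\;}
\end{equation}
\end{enumerate}

We record what the tuning guarantees. Since $\Gamma\le1$, we have
$\Lambda\le1/C_*$ and hence $a\ge C_*$. Using $\nu\ge\tau\ge1$,
$\nu/\Lambda\le k$, and $\nu\ev/\Delta\le\Lambda^{3/2}$, we obtain
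\begin{equation}\label{eq:tune}
\tau\le W_0\le\frac k8,\qquad \frac\nu{W_0}\le16\Lambda,\qquad
\ev W_0\le\frac{\Delta\sqrt\Lambda}{8},\qquad
W_1\le\frac{\min\{k,\Delta/\ev\}}{80},\qquad
\frac{W_1}{N_0}\ge\frac a{10^5}\ge1 .
\end{equation}
Also $W_2\le k/2$, so every window starts at or after time $k/8\ge\tau$. A sample
in $I_i$ has age $k-j\le W_i+3W_0$. The window $I_{\mathrm v}$ holds $W_0$
samples, each of age at most $2W_0$. The quantities $\hat P,A,B,e$ are
$\F_{k'}$-measurable, and $\hat\Sigma^{(k)}$ is $\F_{k-\tau}$-measurable.

\subsubsection{Occupation Analysis}

\begin{lemma}[Comparison of Scales]\label{lem:scale}
Let $G_\square(h,a)=\sum_{Q\in\Q(h)}p_Q\min\{1,ap_Q\}$. For all $h,a>0$ and
$\alpha\ge1$,
\[
\frac a{a+N(h)}\le G_\square(h,a)\le G(h,a)\le G(\alpha h,\alpha a)
\le C(d,\alpha)\,G_\square(h,a).
\]
\end{lemma}

\begin{proof}
By $\min\{1,t\}\ge t/(1+t)$ and the Cauchy--Schwarz inequality,
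$G_\square(h,a)\ge\sum_Qp_Q^2/(a^{-1}+p_Q)\ge(1+N(h)/a)^{-1}$. The second
inequality holds because $p_Q\le p(s,h)$ for $s\in Q$, and the third is
monotonicity.

For the last, write $Q\sim Q'$ if the two cubes are within distance $\alpha h$.
This relation is symmetric, and the number of cubes related to a given one is
bounded in terms of $d$ and $\alpha$. Let $\varphi(t)=t\min\{1,at\}$, which is
increasing. Then
\[
G(\alpha h,\alpha a)\le\alpha\sum_{Q\sim Q'}p_Q\min\{1,ap_{Q'}\}
\le\alpha\sum_{Q\sim Q'}\bigl(\varphi(p_Q)+\varphi(p_{Q'})\bigr)
\le C(d,\alpha)\,G_\square(h,a).\qedhere
\]
\end{proof}

\begin{lemma}[Decorrelation]\label{lem:var}
Let $t\ge0$, and let $I$ consist of $W$ consecutive integers, all at least
$t+\tau$. If $\phi$ is an $\F_t$-measurable map from cells to a Euclidean space,
then
\[
\E\Bigl[\Bigl\|\frac1W\sum_{j\in I}\phi(s_j)-\sum_sp_s\phi(s)\Bigr\|^2
\Bigm|\F_t\Bigr]\le\frac{3\tau}W\norm\phi_p^2 .
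\]
\end{lemma}

\begin{proof}
Centering does not increase $\norm\phi_p$, so assume $\sum_sp_s\phi(s)=0$ and
expand $\norm{\sum_j\phi(s_j)}^2$. By \eqref{eq:mix},
$\E[\norm{\phi(s_j)}^2\mid\F_t]\le\frac32\norm\phi_p^2$. The pairs with
$|i-j|<\tau$ therefore contribute at most $\frac32(2\tau-1)W\norm\phi_p^2$. For
$j-i\ge\tau$, \eqref{eq:mix} gives
$\norm{\E[\phi(s_j)\mid\F_i]}\le\chi_{j-i}\norm\phi_p$. The remaining pairs thus
contribute at most $3\chi W\norm\phi_p^2\le\frac32W\norm\phi_p^2$. Add the two
bounds and divide by $W^2$.
\end{proof}

\subsection{Estimator Convergence}

In this subsection $k$ is fixed, $\Delta=\Delta_k<\infty$, and
$\Sigma=\Sigma_w^{(k)}$. For $s\in Q\in\Q(h_1)$, the weight given to local data is
$t_s=|I_Q|/N_0\in[0,1]$. Its mean is $\gamma=\sum_sp_s\E t_s$.

\begin{lemma}[Weight of the Local Data]\label{lem:gamma}
We have $\gamma\ge p_{\min}/16$ and $\gamma\ge c\,\Gamma$, where $c$ does not
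depend on $C_*$.
\end{lemma}

\begin{proof}
Let $s\in Q$, let $X$ be the number of visits to $Q$ during $I_1$ divided by
$N_0$, and put $q=W_1p_Q/N_0$. Then $t_s=\min\{1,X\}$ and $q/2\le\E X\le3q/2$.
Lemma~\ref{lem:var} gives $\E(X-q)^2\le3\tau q/N_0\le q/4$, so
$\E X^2\le2q^2+q/2$. By the Cauchy--Schwarz inequality,
\[
\E t_s\ge\E\frac X{1+X}\ge\frac{(\E X)^2}{\E X+\E X^2}\ge\frac q{8(1+q)}
\ge\frac{\min\{1,q\}}{16}.
\]
By \eqref{eq:tune}, $q\ge ap_Q/10^5\ge p_{\min}$. This proves the first claim and
shows $\gamma\ge G_\square(h_1,a/10^5)/16$. Lemma~\ref{lem:scale} with
$\alpha=10^5$ gives the second.
\end{proof}

The next bound has leading coefficient exactly one in front of $v_k^2$. This is
what allows a small gain to decide the comparison.

\begin{lemma}[Shrinkage Inequality]\label{lem:shrink}
Take any $\bar\Sigma_w$, and put $P=\sum_sp_s\Sigma(s)$ and
$\Rem=(\sigma^2+\tau v_k^2)/W_0+\ev^2W_0^2$. Then
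\[
\E\norm{\hat P-P}^2\le20\Rem,\qquad
\E\norm{A-\Sigma}_p^2\le\Bigl(1-\frac\gamma6\Bigr)v_k^2
+\frac\gamma{12}\Delta^2+50\Rem .
\]
\end{lemma}

\begin{proof}
Write $m_s=\Sigma(s)-\bar\Sigma_w$, $\bar m=P-\bar\Sigma_w$, and
$\delta=P-\hat P$.

\textbf{Step 1: Pooled mean.} We have
\[
-\delta=\frac1{W_0}\sum_{j\in I_0}\xi_j
+\Bigl(\frac1{W_0}\sum_{j\in I_0}m_{s_j}-\bar m\Bigr)
+\frac1{W_0}\sum_{j\in I_0}\bigl(\Sigma_w^{(j)}-\Sigma\bigr)(s_j).
\]
By martingale orthogonality, Lemma~\ref{lem:var}, and Assumption~\ref{a:drift},
the three terms have $L^2$ norms at most $\sigma/\sqrt{W_0}$,
$v_k\sqrt{3\tau/W_0}$, and $4\ev W_0$. Hence $\E\norm\delta^2\le(1+3+16)\Rem$.

\textbf{Step 2: One cell.} For $s\in Q$, put $y_s=\Sigma(s)-\hat P$ and
\[
\zeta_s=\frac1{N_0}\sum_{j\in I_Q}\xi_j,\qquad
\beta_s=\frac1{N_0}\sum_{j\in I_Q}\bigl(\Sigma_w^{(j)}(s_j)-\Sigma(s)\bigr).
\]
Then $\Sigma(s)-A(s)=y_s-(t_sy_s+\zeta_s+\beta_s)$. The event $\{j\in I_Q\}$
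belongs to $\F_j$, so
\begin{equation}\label{eq:zeta}
\E\zeta_s=0,\qquad\E\norm{\zeta_s}^2\le\sigma^2\,\E t_s/N_0 .
\end{equation}
Moreover $\norm{\beta_s}\le t_sb$, where
$b=L_\sigma h_1+\ev(W_1+3W_0)\le\Delta/30$ by \eqref{eq:tune}. Young's inequality
and $t_s^2\le t_s$ give
\begin{align*}
\norm{t_sy_s+\zeta_s+\beta_s}^2
 &\le\tfrac54t_s\norm{y_s}^2+10\norm{\zeta_s}^2+10t_sb^2,\\
-2\ip{y_s}{\beta_s}&\le\tfrac14t_s\norm{y_s}^2+4t_sb^2,\\
-2\ip{y_s}{\zeta_s}&\le-2\ip{\Sigma(s)-P}{\zeta_s}+\norm\delta^2+\norm{\zeta_s}^2 .
\end{align*}
Expanding the square, we obtain the pathwise bound
\begin{equation}\label{eq:cell}
\norm{\Sigma(s)-A(s)}^2\le\Bigl(1-\frac{t_s}2\Bigr)\norm{y_s}^2+14t_sb^2
+11\norm{\zeta_s}^2+\norm\delta^2-2\ip{\Sigma(s)-P}{\zeta_s}.
\end{equation}
The last term has mean zero because $\Sigma(s)-P$ is deterministic. No
independence between $t_s$, $\zeta_s$, and $\delta$ is needed.

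\textbf{Step 3: Sum over cells.} Since $y_s=m_s-\bar m+\delta$ and
$\sum_sp_sm_s=\bar m$,
\[
\sum_sp_s\norm{y_s}^2=\sum_sp_s\norm{m_s}^2-\norm{\bar m}^2+\norm\delta^2,
\qquad
\norm{y_s}^2\ge\tfrac13\norm{m_s}^2-\norm{\bar m}^2-\norm\delta^2 .
\]
Together with $0\le t_s\le1$ and $\norm{m_s}\le v_k$, these imply
\[
\sum_sp_s\Bigl(1-\frac{t_s}2\Bigr)\norm{y_s}^2
\le v_k^2\sum_sp_s\Bigl(1-\frac{t_s}6\Bigr)+\frac32\norm\delta^2 .
\]
Average \eqref{eq:cell} with weights $p_s$ and use \eqref{eq:zeta} to get
\[
\E\norm{A-\Sigma}_p^2\le\Bigl(1-\frac\gamma6\Bigr)v_k^2
+\gamma\Bigl(14b^2+\frac{11\sigma^2}{N_0}\Bigr)+\frac52\E\norm\delta^2 .
\]
Finally, $14b^2+11\sigma^2/N_0\le(14/900+11/400)\Delta^2\le\Delta^2/12$.
\end{proof}

\begin{theorem}[Estimator Convergence]\label{thm:conv}
Let Assumptions~\ref{a:drift}--\ref{a:bounded} hold, let $\Delta_k<\infty$, and put
$\kappa=1+\tau D^2/\sigma^2$. For a suitable $C_*=C_*(d)$:
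\begin{enumerate}
\item[(i)] $\E\norm{\hat\Sigma^{(k)}-\Sigma}_p^2\le(1-\gamma/24)\,v_k^2$ for every
$\bar\Sigma_w$ with $v_k\ge\Delta_k$;
\item[(ii)] $\E\norm{\hat\Sigma^{(k)}-\Sigma}_p^2\le C\kappa r_k^2$ if
$\Delta_k\le D$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Cost of aggregation.} Take any $\bar\Sigma_w$, with $\Rem$ and
$\delta$ as above, and let $\theta=\ip{\Sigma-A}e_p$. The field $A+\theta e$ is
the orthogonal projection of $\Sigma$ onto $A+\R e$, a set that contains $A$ and
$B$. The map $\Pi_\Theta$ does not increase the error in any cell. Therefore
\[
\norm{\hat\Sigma^{(k)}-\Sigma}_p^2\le
\min\{\norm{A-\Sigma}_p^2,\norm{B-\Sigma}_p^2\}+(\hat\theta-\theta)^2 .
\]
Let $\phi(s)=\ip{\Sigma(s)-\hat P}{e(s)}$. It is $\F_{k'}$-measurable, and
$\norm\phi_p\le2v_k+\norm\delta$. By \eqref{eq:est},
\[
\hat\theta-\theta=\frac1{W_0}\sum_{j\in I_{\mathrm v}}\ip{\xi_j}{e(s_j)}
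+\frac1{W_0}\sum_{j\in I_{\mathrm v}}\ip{(\Sigma_w^{(j)}-\Sigma)(s_j)}{e(s_j)}
+\Bigl(\frac1{W_0}\sum_{j\in I_{\mathrm v}}\phi(s_j)-\sum_sp_s\phi(s)\Bigr).
\]
For $j\in I_{\mathrm v}$, \eqref{eq:mix} gives
$\E[\norm{e(s_j)}^2\mid\F_{k'}]\le3/2$. Given $\F_{k'}$, the first two terms thus
have second moments at most $3\sigma^2/(2W_0)$ and $6\ev^2W_0^2$. By
Lemma~\ref{lem:var} and $\tau\le W_0$, the third has second moment at most
$24\tau v_k^2/W_0+6\norm\delta^2$. Hence
$\E(\hat\theta-\theta)^2\le3(24+120)\Rem$, and
\begin{equation}\label{eq:agg}
\E\norm{\hat\Sigma^{(k)}-\Sigma}_p^2\le
\min\{\E\norm{A-\Sigma}_p^2,\ \E\norm{B-\Sigma}_p^2\}+432\Rem .
\end{equation}

\textbf{Step 2: Proof of (i).} If $v_k\ge\Delta$, then \eqref{eq:tune} gives
$\Rem/v_k^2\le\nu/W_0+\ev^2W_0^2/\Delta^2\le17\Lambda$. By
Lemma~\ref{lem:shrink} and \eqref{eq:agg},
\[
\E\norm{\hat\Sigma^{(k)}-\Sigma}_p^2\le
\Bigl(1-\frac\gamma{12}+8194\,\Lambda\Bigr)v_k^2 .
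\]
Lemma~\ref{lem:gamma} gives $\gamma\ge c\Gamma\ge cC_*\Lambda$. Fix $C_*\ge10^5$
with $cC_*\ge24\cdot8194$. This proves (i).

\textbf{Step 3: The local average.} For $s\in Q\in\Q(h_2)$, let $n_Q$ be the
number of visits to $Q$ during $I_2$. Lemma~\ref{lem:var} and Chebyshev's
inequality give $\Pr[n_Q<W_2p_Q/2]\le12\tau/(W_2p_Q)$. On that event the error of
$B(s)$ is at most $D$. On its complement,
\[
\norm{B(s)-\Sigma(s)}\le b_2+\frac2{W_2p_Q}
\Bigl\|\sum_{j\in I_2}\mathbf 1[s_j\in Q]\,\xi_j\Bigr\|,\qquad
b_2=L_\sigma h_2+\ev(W_2+3W_0).
\]
The martingale sum has second moment at most $\frac32\sigma^2W_2p_Q$. Summing
over groups,
\begin{equation}\label{eq:B}
\E\norm{B-\Sigma}_p^2\le2b_2^2+12\kappa\sigma^2N(h_2)/W_2 .
\end{equation}

\textbf{Step 4: Proof of (ii).} If $\Delta\le D$, then
$\sigma^2\le\nu\Delta^2\le\kappa\sigma^2$. Also
$r_k^2\ge\sigma^2/k+(\sigma^2\ev)^{2/3}$. Thus \eqref{eq:tune} yields
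\[
\frac{\sigma^2}{W_0}\le16\sigma^2\Bigl(\frac1k
+\frac{\ev^{2/3}}{(\nu\Delta^2)^{1/3}}\Bigr)\le16r_k^2,\qquad
\ev^2W_0^2\le\Delta^2\Lambda=\frac{\nu\Delta^2}k+(\nu\Delta^2\ev)^{2/3}
\le\kappa r_k^2 .
\]
Choose $\bar\Sigma_w\in\Theta$, so that $v_k\le D$ and $\Rem\le17\kappa r_k^2$.
The choice of $h_2$ and $W_2$ gives $b_2\le2r_k+4\ev W_0$ and
$\sigma^2N(h_2)/W_2\le16r_k^2$. Now (ii) follows from \eqref{eq:agg} and
\eqref{eq:B}.
\end{proof}

\subsection{Plug-In Penalty Analysis}

The penalty \eqref{eq:pen} evaluates the error at the random cell $s_k$, which
depends on the data. When $\Delta_k<\infty$, the estimate is
$\F_{k-\tau}$-measurable. Then \eqref{eq:mix} and Jensen's inequality give
\begin{equation}\label{eq:transfer}
\bigl(\psi^{(k)}/\Psi\bigr)^2\le(1+\chi)\,
\E\norm{\hat\Sigma^{(k)}-\Sigma_w^{(k)}}_p^2 .
\end{equation}

\begin{proposition}[Horizon-Free Penalty Bound]\label{prop:plugin}
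Under Assumptions~\ref{a:drift}--\ref{a:bounded}, for every $k\ge1$,
\[
\psi^{(k)}\le C\Psi\sqrt\kappa\,r_k\le
C\Psi\sqrt\kappa\Bigl(\sigma\sqrt{S/k}+(\sigma^2S\ev)^{1/3}\Bigr).
\]
\end{proposition}

\begin{proof}
The second inequality follows by letting $h\to0$ in \eqref{eq:rate}. If
$\Delta_k\le D$, the first follows from Theorem~\ref{thm:conv}(ii) and
\eqref{eq:transfer}.

Suppose $\Delta_k>D$, and let $\eta=(4C_*)^{-1/2}$. Since $\psi^{(k)}\le\Psi D$,
it suffices to show $\sqrt\kappa\,r_k\ge\eta D$. Otherwise
$\sqrt\kappa\,r_k(h)\le\eta D$ for some $h$. At level $D$ we have
$\nu=\kappa\sigma^2/D^2$, and so $h\le D/L_\sigma$, $a_1\ge N(h)/\eta^2$, and
$a_2\ge N(h)/\eta^3$. Then $\Lambda\le2\eta^2$, while $\Gamma\ge1/2$ by
Lemma~\ref{lem:scale}. This gives $\I_k(D)\ge C_*$, a contradiction.
\end{proof}

\subsection{Payoff Theorem}\label{sec:payoff}

\begin{theorem}[Payoff Theorem, No Horizon]\label{thm:payoff}
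Let Assumptions~\ref{a:drift}--\ref{a:bounded} hold, and use the estimator of
Section~\ref{sec:est}. For every $k\ge1$ and every $\bar\Sigma_w$ with $v_k>0$,
\[
\I_k(v_k)\ge C_*\quad\Longrightarrow\quad\psi^{(k)}<\bar\psi^{(k)} .
\]
In particular, for $\Delta>0$ let
$k^*(\Delta)=\inf\{k\ge1:\I_k(\Delta)\ge C_*\}$. Then $\psi^{(k)}<\bar\psi^{(k)}$
at every time $k\ge k^*(\Delta)$ at which $v_k\ge\Delta$.
\end{theorem}

\begin{proof}
If $\I_k(v_k)\ge C_*$, then $\Delta_k\le v_k$. By \eqref{eq:tau} and
Lemma~\ref{lem:gamma}, $\chi\le\gamma/64$. Theorem~\ref{thm:conv}(i) and
\eqref{eq:transfer} give
\[
\bigl(\psi^{(k)}/\bar\psi^{(k)}\bigr)^2\le
\Bigl(1+\frac\gamma{64}\Bigr)\Bigl(1-\frac\gamma{24}\Bigr)\le1-\frac\gamma{48}<1 .
\]
The last claim follows from the monotonicity of $\I_k(\Delta)$ in both arguments.
\end{proof}

\begin{remark}[Relation to the Stability Certificate]
Under further hypotheses on contraction, the MPPI weights, and the size of the
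control perturbations, \cite{yk} adds $\psi^{(k)}$ or $\bar\psi^{(k)}$ to a common
bound on the mean state error. Its payoff theorem concludes
$\psi^{(k)}<\bar\psi^{(k)}$, and Theorem~\ref{thm:payoff} proves this same
inequality. We neither use nor reprove the certificate. To read our result as a
tighter stability bound, those further hypotheses must still be checked.
\end{remark}

\subsection{Converse and Crossover Time}

Let $n\ge2$ and $\mu_0=(\mlo+\mhi)/2$. For $z\in\mathbb C$ put
\[
\mathsf M(z)=\mu_0I+\operatorname{diag}(\operatorname{Re}z,\operatorname{Im}z,0,\dots,0).
\]
This map is an isometry, and $\mathsf M(z)\in\Theta$ when $|z|\le(\mhi-\mlo)/2$.
Call a field \emph{planar} if it takes values in the range of $\mathsf M$ and
satisfies Assumptions~\ref{a:drift}, \ref{a:lip}, and~\ref{a:bounded}.

In the \emph{Gaussian model}, $w_j$ has law $\mathcal N(0,\Sigma_w^{(j)}(s_j))$
given $\F_j$, and we take $\sigma^2=n(n+1)\mhi^2$. Assumption~\ref{a:noise} then
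holds, because $\E\norm{ww^\top-\Sigma}^2=(\operatorname{tr}\Sigma)^2+\norm\Sigma^2$
for $w\sim\mathcal N(0,\Sigma)$. The law of $x_0$ does not depend on the field.
The controller and the estimator are arbitrary causal randomized rules. They may
know every quantity in the next theorem except the field and $\bar\Sigma_w$.

\begin{theorem}[Converse]\label{thm:converse}
Consider the Gaussian model with $n\ge2$, and any plant, controller, and estimator
such that, under every planar field,
\begin{equation}\label{eq:dom}
\Pr[s_0=s]\le Kp_s,\qquad\Pr[s_{j+1}=s\mid\F_j]\le Kp_s\qquad\text{for all }j,s .
\end{equation}
There is $c_*>0$, depending only on $n,d,K$, and $\mhi/\mlo$, with the following
property. If $k\ge1$,
\begin{equation}\label{eq:small}
0<\Delta\le\min\{(\mhi-\mlo)/4,\ \sigma/\sqrt\tau\},
\end{equation}
and $\I_k(\Delta)\le c_*$, then some planar field and some $\bar\Sigma_w\in\Theta$
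satisfy
\[
v_j\ge\Delta\ \text{ for all }j\ge0,\qquad v_k=\Delta,\qquad
\psi^{(k)}>\bar\psi^{(k)} .
\]
\end{theorem}

\begin{proof}
Here \eqref{eq:nu}--\eqref{eq:index} are evaluated at the given $\Delta$, and
constants may depend on $n,d,K$, and $\mhi/\mlo$. We draw the field at random and
show that the average of $\psi^{(k)}$ exceeds $\Psi\Delta$.

\textbf{Step 1: The random field.} Let $C_0=8\pi3^d$, and tile $\R^d$ by
half-open cubes of side $\ell=C_0\Delta/L_\sigma$. Let $Q^+$ be the union of the
$3^d$ cubes equal or adjacent to $Q$. Let $U_Q$ be independent and uniform on
$[0,2\pi]$, and let $Z$ be an independent uniform sign. Define
\[
\vartheta(x)=\sum_QU_Q\bigl(1-\operatorname{dist}(x,Q)/\ell\bigr)_+ .
\]
The coefficient of $U_Q$ equals $1$ on $Q$ and vanishes outside $Q^+$. Hence
$|\vartheta|\le C_0/4$, and $\vartheta$ has Lipschitz constant at most
$C_0/(2\ell)=L_\sigma/(2\Delta)$.

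Let $\eta=(c_0\min\{1,\Lambda\})^{1/2}$, with $c_0\in(0,1]$ chosen in Step 3. Put
\[
\alpha_j=\Bigl(1-\frac{\ev(k-j)_+}{4\eta\Delta}\Bigr)_+,\qquad
\lambda_j=\Bigl(1-\frac{\ev(k-j)_+}{C_0\Delta}\Bigr)_+,
\]
\[
z_j(s)=\Delta\Bigl[\alpha_j\eta Z+\bigl(1+(1-\alpha_j)\eta\bigr)
e^{\mathrm i\lambda_j\vartheta(\bar x_s)}\Bigr].
\]
Set $\Sigma_w^{(j)}(s)=\mathsf M(z_j(s))$ and
$\bar\Sigma_w=\mathsf M(\eta\Delta Z)$.

At each time the values $z_j(s)$ lie on a circle of radius at most $2\Delta$,
which gives Assumption~\ref{a:lip}. Also $|z_j(s)|\le2\Delta$, which gives
Assumption~\ref{a:bounded}. In one step the center and the radius each change by
at most $\ev/4$, and the phase changes by at most $\ev/(4\Delta)$. This gives
Assumption~\ref{a:drift}, so the field is planar. By the triangle inequality,
$|z_j(s)-\eta\Delta Z|\ge\Delta$ for all $j$ and $s$, with equality at $j=k$.

\textbf{Step 2: Information in the data.} Since $t-1-\ln t\le(t-1)^2/t$, the
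Kullback--Leibler divergence between $\mathcal N(0,\mathsf M(z))$ and
$\mathcal N(0,\mathsf M(z'))$ is at most $|z-z'|^2/(2\mlo^2)$ when both
covariances lie in $\Theta$. Only the disturbances have conditional laws that
depend on the field. By \eqref{eq:small}, $\nu\Delta^2\le2\sigma^2$. The chain
rule therefore bounds the divergence on $\F_k$ between two planar fields $z,z'$ by
\begin{equation}\label{eq:kl}
\frac C{\nu\Delta^2}\sum_{j<k}\E_z|z_j(s_j)-z'_j(s_j)|^2 .
\end{equation}
Projecting the estimate onto the disc $\{\mathsf M(z):|z|\le2\Delta\}$ cannot
increase its error. Let $\mathsf M(\hat z)$ be the projection of
$\hat\Sigma^{(k)}(s_k)$, and put $y=\hat z-\eta\Delta Z$, so that $|y|\le3\Delta$.

\textbf{Step 3: The center is uncertain.} Fix $U=(U_Q)$ and compare $Z=1$ with
$Z=-1$. The two fields differ by at most $2\eta\Delta$, and they differ at no more
than $\min\{k,4\eta\Delta/\ev\}$ times $j<k$. By \eqref{eq:kl}, the divergence is
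at most $C\min\{\eta^2a_1,\eta^3a_2\}$. Since
$\eta^2\le2c_0\max\{a_1^{-1},a_2^{-2/3}\}$, a small enough $c_0$ makes this at most
$1/2$. By Pinsker's inequality the total variation distance is then at most
$1/2$. Integrate $|\hat z-\eta\Delta|^2+|\hat z+\eta\Delta|^2\ge2\eta^2\Delta^2$
against the minimum of the two laws, and average over $Z$ and $U$. This gives
\begin{equation}\label{eq:center}
\E|y|^2\ge\eta^2\Delta^2/2 .
\end{equation}

\textbf{Step 4: The local phase is uncertain.} Let $U_{-Q}$ denote the phases
other than $U_Q$. For $j\le k$, let $V_{Q,j}\in[0,1]$ be the total variation
distance between the uniform law and the conditional law of $U_Q$ given
$(\F_j,Z,U_{-Q})$. By Pinsker's inequality, $2\E V_{Q,j}^2$ is at most the mutual
information between $U_Q$ and $\F_j$ given $(Z,U_{-Q})$. By convexity, this is at
most the mean divergence between the field and its copy with $U_Q$ redrawn.

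These two fields differ by at most $4\Delta$, only in $Q^+$, and only when
$\lambda_j>0$. There are at most $C_0a\nu$ such times before $k$. By
\eqref{eq:dom} and \eqref{eq:kl},
\begin{equation}\label{eq:VQ}
\E V_{Q,j}^2\le C\min\{1,\,a\,p_{Q^+}\}.
\end{equation}

Let $V=V_{Q,k}$ for the cube $Q$ that contains $s_k$. Bounding $V^2$ by the sum
over all cubes gives
\begin{equation}\label{eq:V1}
\E V^2\le Ca .
\end{equation}
For a second bound, we must allow for the dependence of $s_k$ on the last
disturbance. If $s_{k-1}\notin Q^+$, the likelihood of the data added after
$\F_{k-1}$ does not involve $U_Q$, so $V_{Q,k}=V_{Q,k-1}$. Thus
\[
V_{Q,k}^2\le V_{Q,k-1}^2+\mathbf 1[s_{k-1}\in Q^+].
\]
The right side is determined by $(\F_{k-1},Z,U)$. Applying \eqref{eq:dom} and
\eqref{eq:VQ},
\begin{equation}\label{eq:V2}
\E V^2\le\sum_QKp_Q\bigl(\E V_{Q,k-1}^2+Kp_{Q^+}\bigr)
\le C\,G\bigl(\Delta/L_\sigma,\max\{a,1\}\bigr).
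\end{equation}
The last inequality uses $p_{Q^+}\le p(s,2\sqrt d\,\ell)$ for $s\in Q$, and
Lemma~\ref{lem:scale}.

\textbf{Step 5: Distance to a circle.} Write
$ye^{-\mathrm i\vartheta(\bar x_{s_k})}=y_1+\mathrm iy_2$ with $y_1,y_2$ real. The
error of the projected estimate is
$\mathcal L=((\Delta-y_1)^2+y_2^2)^{1/2}\le4\Delta$. In the identity
$y_2^2=(\mathcal L-\Delta+y_1)(\mathcal L+\Delta-y_1)$, both factors lie in
$[0,8\Delta]$. Hence
\[
\mathcal L\ge\Delta-y_1+\frac{y_2^2}{8\Delta}.
\]
On the event $s_k\in Q$, condition on $(\F_k,Z,U_{-Q})$. Then $y$ is fixed, and
$\vartheta(\bar x_{s_k})$ equals $U_Q$ plus a fixed number. If $U_Q$ were uniform,
$y_1$ and $y_2^2$ would have means $0$ and $|y|^2/2$. So the conditional mean of
$y_1$ is at most $2|y|V$, and that of $y_2^2$ is at least $|y|^2(\frac12-V)$. The
conditional mean of $\mathcal L$ is therefore at least
\[
\Delta+\frac{|y|^2}{16\Delta}-3|y|V\ge\Delta+\frac{|y|^2}{32\Delta}-72\Delta V^2 .
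\]
With \eqref{eq:center}, this gives
\begin{equation}\label{eq:bayes}
\E\mathcal L/\Delta\ge1+\frac{c_0}{64}\min\{1,\Lambda\}-72\,\E V^2 .
\end{equation}

\textbf{Step 6: Conclusion.} If $a\ge1$, then $\Lambda\le2$, and \eqref{eq:V2}
gives $\E V^2\le C\Gamma\le2Cc_*\min\{1,\Lambda\}$.

If $a<1$, then $1<\Lambda\le2/a$ and $\Gamma=a\,G(\Delta/L_\sigma,1)\le a$. Thus
$\Gamma^2\le a\Gamma\le2\Gamma/\Lambda\le2c_*$. Multiplying \eqref{eq:V1} by
\eqref{eq:V2} gives $(\E V^2)^2\le C\Gamma\le C\sqrt{2c_*}$.

In both cases the right side of \eqref{eq:bayes} exceeds $1$ when $c_*$ is small
enough. So some value of $(Z,U)$ has $\psi^{(k)}>\Psi\Delta=\bar\psi^{(k)}$.
\end{proof}

\begin{corollary}[Crossover Time and Drift Tolerance]\label{cor:cross}
Fix $\Delta>0$, let $N=N(\Delta/L_\sigma)$ and $\nu=\sigma^2/\Delta^2+\tau$, and put
\[
\epsilon^\circ=\frac{\Delta}{\nu N^{3/5}},\qquad
k^\circ=\nu\sqrt N+\nu N\Bigl(\frac{\nu\ev}\Delta\Bigr)^{2/3}.
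\]
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{a:drift}--\ref{a:bounded}, if
$\ev\le c\,\epsilon^\circ$, then our estimator has $\psi^{(k)}<\bar\psi^{(k)}$
whenever $k\ge Ck^\circ$ and $v_k\ge\Delta$.
\item[(ii)] Consider the Gaussian model with $n\ge2$, \eqref{eq:dom}, and
\eqref{eq:small}. Suppose visitation is \emph{balanced}, meaning
$p(s,\Delta/L_\sigma)\le K/N$ for all $s$. If $\ev\ge C'\epsilon^\circ$ or
$k\le c'k^\circ$, then the conclusion of Theorem~\ref{thm:converse} holds at time
$k\ge1$. The constants $c',C'$ depend only on $n,d,K$, and $\mhi/\mlo$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let
\[
\Phi=\min\Bigl\{1,\frac aN\Bigr\}\min\{a_1,a_2^{2/3}\}
=\min\Bigl\{a_1,\ a_2^{2/3},\ \frac{a_1^2}N,\ \frac{a_1a_2^{2/3}}N,\
\frac{a_1a_2}N,\ \frac{a_2^{5/3}}N\Bigr\}.
\]
Lemma~\ref{lem:scale} gives $\I_k(\Delta)\ge\Phi/4$. The hypotheses of (i) imply
$a_1\ge C\sqrt N$, $a_1a_2^{2/3}\ge CN$, and $a_2\ge N^{3/5}/c$. For suitable $c$
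and $C$, all six terms are then at least $4C_*$, and Theorem~\ref{thm:payoff}
applies.

Under balance, $\Gamma\le K\min\{1,a/N\}$, so $\I_k(\Delta)\le K\Phi$. The
hypotheses of (ii) imply that $a_2\le N^{3/5}/C'$, or $a_1\le2c'\sqrt N$, or
$a_1a_2^{2/3}\le2c'N$. For suitable $c'$ and $C'$, each alternative gives
$\Phi\le c_*/K$.
\end{proof}

\section{Analytical Examples}\label{sec:examples}

\textbf{A plant covered by both theorems.}
Let $n\ge3$, split $x=(x',x'')\in\R^2\times\R^{n-2}$, and take
$f(x,u)=(f'(x,u),0)$ with $f'$ arbitrary. Let
$x_0''\sim\mathcal N(0,\mu_0I)$. Given any positive probability vector $p$, choose
cells that depend only on $x''$ and have masses $p_s$ under this Gaussian law.
Assign any representatives to them.

Under a planar field, $x''_{j+1}$ has the same Gaussian law and is independent of
$\F_j$, whatever the controller does. So Assumption~\ref{a:erg} holds, and
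\eqref{eq:dom} holds with $K=1$. The counterexamples of
Theorem~\ref{thm:converse} then satisfy all five assumptions. Hence, for every
visitation law and every set of representatives, the criterion of
Theorem~\ref{thm:payoff} can be relaxed by at most a constant factor in the range
\eqref{eq:small}.

\textbf{A uniform grid.}
Let the representatives form a fine regular grid in $[0,1]^d$, let $p$ be uniform,
and treat $\sigma$ and $L_\sigma$ as constants. Consider levels that satisfy
\eqref{eq:small} and for which $\Delta/L_\sigma$ lies between the mesh size and
$1$. Then $\nu\asymp\Delta^{-2}$, $N\asymp\Delta^{-d}$, and visitation is balanced.
In this range the conditions of Corollary~\ref{cor:cross}(i) become
\[
\Delta\gtrsim k^{-\frac2{d+4}}+\bigl(\ev^{2/3}/k\bigr)^{\frac1{d+4}}
+\ev^{\frac5{3d+15}} .
\]
The moving-window conditions in Table~\ref{tab} become
$\Delta\gtrsim k^{-1/(d+2)}+\ev^{1/(d+3)}$. For $d=2$, the static threshold
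improves from $k^{-1/4}$ to $k^{-1/3}$, and the long-run threshold from
$\ev^{1/5}$ to $\ev^{5/21}$.

\section{Discussion}\label{sec:disc}

\textbf{Origin of the exponent $3/5$.}
In the long run and under balanced visitation, local data give a relative gain of
order $\min\{1,a_2/N\}$. The pooled mean is best tracked over a shorter window and
costs $a_2^{-2/3}$. The two agree at $a_2=N^{3/5}$.

\textbf{Size of the gain.}
Near the threshold, the guaranteed relative improvement is small. A fixed-factor
improvement follows from Proposition~\ref{prop:plugin} once $\sqrt\kappa\,r_k$ is a
small enough fraction of the mismatch. The definitions \eqref{eq:pen} compare a
mean error with a maximum error, but the threshold is not caused by this
difference. The fields in the converse have the same mismatch in every cell at
time $k$, and Theorem~\ref{thm:payoff} covers such fields too.

\textbf{Limitations.}
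Our results concern a new estimator and do not sharpen the analysis of the
diffusion recursion in~\cite{yk}. Like that recursion, ours uses $p$ and $\Theta$.
It also needs the bounds $\sigma,L_\sigma,\ev,C_{\mathrm{erg}},\rho$, and it stores
windows of data. Assumption~\ref{a:erg} requires a single visitation law for the
loop that runs this estimator, and we have not derived it from the MPPI dynamics.
The converse weakens as $K$ grows, so it does not exclude earlier payoff in a loop
that lingers in each cell. The numerical constants are large and not optimized.
The improvement is in order of magnitude, and we make no claim about small
instances or about task reward.

\section{Conclusion}

Under geometric ergodicity, one estimator has a smaller penalty than every fixed
covariance whenever the local gain $\Gamma$ exceeds a constant multiple of the
pooled cost $\Lambda$. No horizon is involved, and the estimator keeps the
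moving-window rate up to a mixing factor. In the Gaussian setting of
Theorem~\ref{thm:converse}, the condition is also necessary up to a constant.

The proofs suggest three design rules. (R1)~Use the index \eqref{eq:index} to
decide whether to adapt, since the estimation rate is too pessimistic for this
purpose. (R2)~Under drift, choose the windows for the spatial mean and for the
local deviations separately. (R3)~Weight the local data by the number of visits,
up to a cap of order $\nu$.

\end{document}
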